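\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\U}{\mathcal U}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{A two-point criterion for existence of equilibria in time-inconsistent control: scalar diffusions and multivariate variance costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

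\begin{document}
\maketitle

\begin{abstract}
We study subgame perfect equilibria for the drift control of a nondegenerate diffusion, when the cost contains a $C^2$ function $G$ of the conditional mean of a Lipschitz terminal payoff. The payoff takes values in a compact convex subset of a Hilbert space, which allows for law-dependent preferences, and controls may be unbounded. We identify a Sturm--Liouville constant $\Lambda(G)$ that only involves the restrictions of $G$ to line segments, that is, to mixtures of two laws. When the modulus of convexity of the running cost exceeds $\Lambda(G)$, we prove existence on every horizon in two settings: a scalar state with arbitrary $G$ and a payoff of finite length, and a controlled Brownian motion of any dimension with quadratic running cost and a multivariate variance penalty. The equilibrium is unique among those with bounded cost, and is the limit of $n$-person games. For every $G$ and every modulus below $\Lambda(G)$, there are smooth data with no equilibrium.
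\end{abstract}

\section{Introduction}
Dynamic programming is unavailable when a cost depends nonlinearly on the conditional law of the state, as it does under variance or entropy penalties. Following Strotz (1955) and Ekeland and Lazrak (2006), one then regards the controllers at different times as the players of a game and looks for an equilibrium. Bj\"ork et al.\ (2017) describe equilibria by an extended HJB system. Hern\'andez and Possama\"i (2023) and Possama\"i and Rossato (2025) describe them by systems of backward stochastic differential equations (BSDEs).

\medskip
When the inconsistency comes from discounting, general existence theorems are available, see Yong (2012), Wang et al.\ (2026) and L\"u et al.\ (2026). Less is known for nonlinear functions of conditional expectations. Explicit solutions exist in linear-quadratic and mean-variance models, see Basak and Chabakauri (2010) and Hu et al.\ (2012). To go beyond these models, Nguwi and Privault (2021) proposed to construct equilibria as limits of $n$-person games, for a scalar diffusion and a compact control set. Desmettre (2026) proves convergence of discrete equilibria, again for a compact control set, assuming that a smooth equilibrium is given.

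\medskip
Compactness of the control set hides a real obstruction. Each player spends effort to reduce the risk that she perceives, and her predecessors spend more in order to avoid the states where this happens. With a quadratic running cost, this escalation can make the equilibrium cost infinite in finite time. We ask for which preferences it can occur.

\medskip
In this paper, the state and the cost functional are
\begin{align}
dX_t&=b(t,X_t)dt+\sigma(t,X_t)(u_tdt+dW^u_t),\qquad X_0=x_0\in\R^d,\label{sde}\\
J(t,u)&=\E^u_t\Big[\int_t^Th(s,X_s,u_s)ds+g(X_T)\Big]+G\big(\E^u_t[\Psi(X_T)]\big),\label{cost}
\end{align}
where $h$ is $\theta$-strongly convex in the control, and $\Psi$ takes values in a compact convex subset $K$ of a Hilbert space. For a segment $S=[y_0,y_1]\subset K$, write $G_S(\lambda)=G((1-\lambda)y_0+\lambda y_1)$, and let
\begin{equation}\label{Lambda}
\Lambda(G)=\sup_{S\subset K}\ \sup_{0\ne\varphi\in H^1_0(0,1)}\frac{-\int_0^1G_S''\varphi^2d\lambda}{\int_0^1(\varphi')^2d\lambda}\in[0,\infty).
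\end{equation}
Under Assumption~\ref{A} below, we show that $\theta=\Lambda(G)$ is the threshold for existence in each of the following settings.
\begin{enumerate}[(A)]
\item $d=1$ and $\int_\R|\Psi'(x)|dx<\infty$, with no further condition on $b,\sigma,h,G$.
\item $d\ge1$, $b=0$, $\sigma$ is the identity, controls range over $\R^d$, $h=\theta|u|^2/2$, and $G(y)=-\gamma|y|^2$ with $\gamma>0$.
\end{enumerate}
Setting (B) is that of a variance penalty on a vector of payoffs, for which $\Lambda(G)=2\gamma(\diam K)^2/\pi^2$. If $\theta>\Lambda(G)$, an equilibrium exists on every horizon (Theorem~\ref{main}). It is the only one with bounded cost, and the $n$-person games converge to it at the rate $n^{-1/2}$ (Theorem~\ref{conv}). If $\theta<\Lambda(G)$, some smooth payoff admits no equilibrium (Theorem~\ref{sharp}). We do not treat the case $\theta=\Lambda(G)$, a general $G$ when $d\ge2$, or mean-field terms in the running cost.

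\medskip
The equilibrium equations form a quadratic BSDE system with the triangular structure of Bensoussan and Frehse (2002). For such systems, boundedness implies regularity in finite dimension, see Xing and \v Zitkovi\'c (2018) and Jackson (2021), so the difficulty is to bound the equilibrium cost. The usual tool is one barrier function on the whole range of the solution, as for martingales on manifolds in Kendall (1990) and Darling (1995). Here it would be a function $\psi$ such that
\begin{equation}\label{barrier}
\psi>0\quad\mbox{and}\quad\theta D^2\psi\le\psi D^2G\quad\mbox{on }K.
\end{equation}
If $K$ is a segment and $\theta>\Lambda(G)$, Jacobi's theorem provides such a function. In higher dimension it need not exist, however large $\theta/\Lambda(G)$ is. For the Shannon entropy of $N$ outcomes, $\Lambda(G)$ is bounded in $N$, whereas \eqref{barrier} forces $\theta$ to grow at least like $\log N$, see Proposition~\ref{entropy}.

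\medskip
Our main contribution is to show that no global barrier is needed, because a singularity can be reduced to one that involves only two laws. In setting (A), the length of the curve of conditional means is monotone in time. Near a singular time it is almost constant, and we deduce that the conditional mean essentially moves along a segment. In setting (B), the system is a harmonic map heat flow into a cone. We reach a two-valued singularity by a frequency argument in the spirit of Gromov and Schoen (1992) and Caffarelli and Lin (2009).

\medskip
After the preliminaries, Section~\ref{s21} reduces existence to a bound on the equilibrium cost. This bound is proved in Sections~\ref{s22} and~\ref{s23}, and nonexistence in Section~\ref{s24}. Section~\ref{s31} deals with uniqueness and $n$-person games, and Section~\ref{s32} with examples. The regularity estimates are collected in the appendix.

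\subsection*{Preliminaries}
Fix $T>0$ and a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)_{t\in[0,T]}$.
\begin{assumption}\label{A}
\begin{enumerate}[i)]
\item The functions $b,\sigma$ and their first two derivatives in $x$ are bounded and continuous, and the $d\times d$ matrix $\sigma$ has a bounded inverse.
\item The control set $U\subset\R^d$ is closed, convex and contains $0$. The function $h\ge0$ is Borel, $h(t,x,0)\le C_h$, and $v\mapsto h(t,x,v)-\theta|v|^2/2$ is continuous and convex on $U$, where $\theta>0$.
\item The set $K$ is compact and convex in a separable Hilbert space $\HH$, and $G$ is $C^2$ on a neighborhood of $K$. The function $g$ is bounded and Lipschitz, and $\Psi:\R^d\to K$ is Lipschitz.
\end{enumerate}
\end{assumption}
\noindent
Let $X$ solve $dX=b\,dt+\sigma\,dW$ from $x_0$. We denote by $\U$ the set of progressive $U$-valued processes $u$ such that $\int_0^T|u|^2dt<\infty$ a.s.\ and the stochastic exponential of $\int u\,dW$ is a martingale. This exponential is the density of a measure $\P^u$ under which $W^u=W-\int u\,dt$ is a Brownian motion, so that \eqref{sde} holds. Conditional expectations given $\mathcal F_t$ are written $\E^u_t$, and $J(t,u)\in(-\infty,+\infty]$. The control $v\otimes_{t,\eps}u$ equals $v$ on $[t,t+\eps)$ and $u$ elsewhere.
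\begin{definition}\label{def}
A control $u\in\U$ with $J(0,u)<\infty$ is an equilibrium if, for every $v\in\U$ and a.e.\ $t$,
\[
\eps^{-1}\big(J(t,u)-J(t,v\otimes_{t,\eps}u)\big)^+\longrightarrow0\quad\mbox{in probability as }\eps\downarrow0.
\]
It has bounded cost if $J(t,u)$ is bounded uniformly in $(t,\omega)$.
\end{definition}
\noindent
Since $X$ generates the filtration, controls are functions of the state path, and later players react to a deviation. This is also how they behave in the backward induction of Nguwi and Privault (2021), although equilibria are defined there in open-loop form. We use no result of that paper.

\medskip
Constants $C$ may vary between occurrences, and we often omit the arguments $(t,x)$. Let $H(z)=\min_{v\in U}(h(v)+z\cdot v)$, with minimizer $\hat u(z)=\nabla H(z)$. Strong convexity gives
\begin{equation}\label{gap}
h(v)+z\cdot v\ge H(z)+\tfrac\theta2|v-\hat u(z)|^2,\qquad v\in U.
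\end{equation}
Hence $\hat u$ is $\theta^{-1}$-Lipschitz, and $H(0)$ and $\hat u(0)$ are bounded. Taking $z=0$, and then $v=0$, we find
\begin{equation}\label{hb}
h(v)\ge\tfrac\theta4|v|^2-C,\qquad h(\hat u(z))\le C_h+\frac{|z|^2}{2\theta}.
\end{equation}
To a control $u$ with $J(0,u)<\infty$ we associate
\[
c_t=\E^u_t\Big[\int_t^Th(u_s)ds+g(X_T)\Big],\qquad m_t=\E^u_t[\Psi(X_T)]\in K,\qquad V_t=c_t+G(m_t)=J(t,u).
\]
Both $c$ and $V$ are bounded below. By martingale representation, $Y=(c,m)$ satisfies
\begin{equation}\label{Y}
dY_t=-(h(u_t),0)dt+Z_tdW^u_t,\qquad Z=(Z^c,Z^m).
\end{equation}
With $\zeta=Z^c+DG(m)Z^m$, It\^o's formula gives
\begin{equation}\label{V}
dV_t=-h(u_t)dt-dA_t+\zeta_tdW^u_t,\qquad dA_t=-\frac12\sum_{i=1}^dD^2G(m_t)(Z^{m,i}_t,Z^{m,i}_t)dt.
\end{equation}
For $y\in K$, define $F=(F^c,F^m)$ by $F(y,Z)=Zv+(h(v),0)$, where $v=\hat u(z)$ and $z=Z^c+DG(y)Z^m$. Since $F^c=H(z)+\nabla H(z)\cdot(Z^c-z)$ and $\nabla H$ is Lipschitz, we have
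\begin{gather}
|F(y,Z)|\le C(1+|Z|^2),\qquad|F^c(y,Z)-H(Z^c)|\le C|Z^m|^2,\label{F1}\\
|F(y',Z')-F(y,Z)|\le C(1+|Z|+|Z'|)\big(|Z'-Z|+|Z||y'-y|\big).\label{F2}
\end{gather}
Finally, let $P_{t,s}$ be the transition operators of $X$ under $\P$, and $[f]_\alpha=\sup_{x\ne x'}|f(x)-f(x')|/|x-x'|^\alpha$. For bounded Borel $f$ and $t<s$, the function $P_{t,s}f$ is $C^1$. The formula of Elworthy and Li (1994) expresses its gradient as $\E_{t,x}[(f(X_s)-f(x))\Xi]$ with $\E|\Xi|^2\le C/(s-t)$. Therefore, also for Hilbert-valued $f$,
\begin{equation}\label{grad}
|\nabla P_{t,s}f|\le C[f]_\alpha(s-t)^{(\alpha-1)/2},\qquad0\le\alpha\le1.
\end{equation}

\section{Existence of equilibrium controls}
\subsection{Construction from the equilibrium BSDE system}\label{s21}
\begin{theorem}\label{main}
Under Assumption~\ref{A}, suppose that $\theta>\Lambda(G)$ and that (A) or (B) holds. Then there is an equilibrium $u^*_t=u^*(t,X_t)$ given by a bounded Borel feedback. Its processes $Y$ and $Z$ are bounded, and for all $v\in\U$, $t<T$ and small $\eps$,
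\begin{equation}\label{strong}
J(t,v\otimes_{t,\eps}u^*)\ge J(t,u^*)-C\eps^2.
\end{equation}
\end{theorem}
\begin{proof}
$1)$ Extend $F$ to $y\in\HH$ by projecting on $K$. We look for a function $w=(c,m)$ of $(t,x)$ such that
\begin{equation}\label{mild}
w(t,\cdot)=P_{t,T}(g,\Psi)+\int_t^TP_{t,s}\big[F(m,\nabla w\,\sigma)(s,\cdot)\big]ds.
\end{equation}
By \eqref{F1}--\eqref{grad}, the right-hand side is a contraction of a ball for the norm $\sup|w|+\sup|\nabla w|$. This holds on a time interval whose length only depends on the supremum and the Lipschitz constant of the terminal value. We thus obtain a \emph{maximal solution}. Either it is defined on $[0,T]$, or it is defined on $(t_*,T]$ for some $t_*\ge0$ and its norm is unbounded as $t\downarrow t_*$.

For bounded Borel $f$ we have $f(X_s)=P_{t,s}f(X_t)+\int_t^s(\nabla P_{r,s}f\,\sigma)(r,X_r)dW_r$. By the stochastic Fubini theorem, $Y=w(\cdot,X)$ and $Z=(\nabla w\,\sigma)(\cdot,X)$ then solve $dY=-F(m,Z)dt+ZdW$, from any starting point $(t,x)$ in the domain of $w$. This is \eqref{Y} for the feedback $u^*=\hat u(Z^c+DG(m)Z^m)$, which is bounded on $[t,T]$. Thus $c(t,x)$ and $m(t,x)$ are the conditional expectations associated with $u^*$. In particular $m\in K$, and the projection plays no role.

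$2)$ Suppose that the second alternative holds. By Propositions~\ref{pA} and~\ref{pB}, $V=c+G(m)$ is bounded on $(t_*,T]\times\R^d$. Then $w$ is bounded, and so is $\nabla w$ by Lemma~\ref{lgrad}, a contradiction. Hence $w$ is defined on $[0,T]$.

$3)$ To prove \eqref{strong}, we may assume that its left-hand side is finite, and then so is $Q=\E^v_t\int_t^{t+\eps}|v-u^*|^2ds$. Under $\P^v$, the drift of $Y$ is $Z(v-u^*)-(h(u^*),0)$. Hence
\[
|\E^v_t[m_{t+\eps}]-m_t|^2\le C\eps Q,\qquad\E^v_t|m_s-m_t|^2\le C\eps(1+Q),\quad t\le s\le t+\eps.
\]
Expanding $G$ at $m_t$ and using \eqref{gap}, we get
\begin{align*}
J(t,v\otimes_{t,\eps}u^*)-J(t,u^*)
&\ge\E^v_t\int_t^{t+\eps}\big(h(v_s)-h(u^*_s)+(Z^c_s+DG(m_t)Z^m_s)(v_s-u^*_s)\big)ds-C\eps Q\\
&\ge\tfrac\theta2Q-C\eps\sqrt{Q(1+Q)}-C\eps Q\ge-C\eps^2.\qedhere
\end{align*}
\end{proof}
\noindent
Conversely, every equilibrium solves the same BSDE system. This will be needed for nonexistence and for uniqueness.
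\begin{lemma}\label{nec}
Under Assumption~\ref{A}, every equilibrium satisfies $u=\hat u(\zeta)$, $dt\otimes d\P$-a.e.
\end{lemma}
\begin{proof}
Let $\bar u=\hat u(\zeta)$ and $j>|c_0|$. Let $\tau\le T$ be the first time at which
\[
|c_t|+\int_0^t\big(|u|^2+|\bar u|^2+h(u)+h(\bar u)+|Z|^2\big)ds
\]
reaches $j$, with $\tau=T$ if there is none. The control $v$ equal to $\bar u$ before $\tau$ and to $u$ afterwards is in $\U$. Under $\P^v$, the process $\widetilde Y=Y+(\int_0^\cdot h(v)ds,0)$ has drift $a=Z(v-u)+(h(v)-h(u),0)$, and $\int_0^T|a|ds$ is bounded. Its local martingale part is a martingale, because it is bounded up to $\tau$, $c_\tau$ is bounded, and $\P^v$ and $\P^u$ agree conditionally on $\mathcal F_\tau$. Hence $\eps^{-1}\E^v_t[\widetilde Y_{t+\eps}-\widetilde Y_t]\to a_t$ in $L^1(dt\otimes d\P^v)$.

The pair $(c_t,m_t)$ of the control $v\otimes_{t,\eps}u$ is $Y_t+\E^v_t[\widetilde Y_{t+\eps}-\widetilde Y_t]$. Therefore, in measure,
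\[
\eps^{-1}\big(J(t,v\otimes_{t,\eps}u)-J(t,u)\big)\longrightarrow h(v_t)+\zeta_t\cdot v_t-h(u_t)-\zeta_t\cdot u_t.
\]
The limit is nonnegative by Definition~\ref{def}, so $u=\bar u$ before $\tau$ by \eqref{gap}. It remains to let $j\to\infty$.
\end{proof}

\subsection{Bound on the equilibrium cost for scalar diffusions}\label{s22}
We write $\ell(f)$ for the length, or total variation, of a curve $f:\R\to\HH$.
\begin{prop}\label{pA}
Under Assumption~\ref{A} and (A), let $\theta>\Lambda(G)$. If the maximal solution is defined on $(t_*,T]$, then $V$ is bounded on $(t_*,T]\times\R$.
\end{prop}
\begin{proof}
Expectations are taken under the feedback $u^*$. Fix $\theta'\in(\Lambda(G),\theta)$, and let $r_0,C_0$ be given by Lemma~\ref{lbar}. Put $C_1=C_0e^{C_hT/\theta}$, and choose $\kappa\in(0,1)$ with $C_1\kappa^{1-\theta'/\theta}\le1/2$.

By Lemma~\ref{lflat}, $\ell(m(t,\cdot))$ is nondecreasing in $t$ and at most $\ell(\Psi)$, so it converges as $t\downarrow t_*$. We apply \eqref{flat} with a small $\eta$, and then take $s$ close to $t_*$. This gives $s>t_*$ such that, for every $(t,x)\in(t_*,s)\times\R$, some segment $S\subset K$ satisfies
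\[
\E_{t,x}[\dist(m_s,S)]\le\kappa r_0.
\]
Fix $(t,x)$ and $S$, and let $\tau=\inf\{r\ge t:\dist(m_r,S)\ge r_0\}\wedge s$. As $S$ is convex, $\dist(m_r,S)$ is a submartingale. Hence it starts below $r_0$, and $\P_{t,x}(\tau<s)\le\kappa$.

Start the process $A$ of \eqref{V} from $A_t=0$, and let $\psi$ be the function associated with $S$ in Lemma~\ref{lbar}. By It\^o's formula, $\psi(m)e^{A/\theta'}$ is a supermartingale up to $\tau$, so $\E_{t,x}[e^{A_\tau/\theta'}]\le C_0$. On the other hand, \eqref{hb} and \eqref{V} show that $\exp((V_r+A_r+C_h(r-t))/\theta)$ is a bounded submartingale on $[t,s]$. Let $M_t<\infty$ be the supremum of $e^{V/\theta}$ on $[t,s]\times\R$. By H\"older's inequality,
\[
e^{V(t,x)/\theta}\le e^{C_hT/\theta}\,\E_{t,x}\big[e^{A_\tau/\theta}(M_s+M_t\mathbf 1_{\{\tau<s\}})\big]\le C_1M_s+C_1\kappa^{1-\theta'/\theta}M_t.
\]
We take the supremum over starting points in $[t,s]\times\R$ and absorb the last term, as in Khas'minskii's lemma. This gives $M_t\le2C_1M_s$ for all $t\in(t_*,s)$.
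\end{proof}
\noindent
The first lemma used above is the central step. It shows that a scalar diffusion cannot average over a bent part of a curve without shortening the curve.
\begin{lemma}\label{lflat}
Let $d=1$, and let $X$ follow \eqref{sde} under Assumption~\ref{A} with a bounded Borel feedback on $[t,s]$. Let $f:\R\to K$ be Lipschitz with finite length, and $\tilde f(x)=\E_{t,x}[f(X_s)]$. Then $\delta=\ell(f)-\ell(\tilde f)\ge0$. Moreover, for all $x\in\R$ and $\eta\in(0,1/2)$ there is a segment $S\subset K$ with
\begin{equation}\label{flat}
\E_{t,x}[\dist(f(X_s),S)]\le2\eta\diam K+2\sqrt{8\delta\ell(f)/\eta}.
\end{equation}
\end{lemma}
\begin{proof}
The process $X$ is strong Markov and has transition densities, and $(r,x)\mapsto\P_{r,x}(X_s\in B)$ is continuous for $r<s$ and Borel $B$, see Chapters 7 and 9 of Stroock and Varadhan (1979). Coupling two copies from their first meeting shows that $\Pi_a(x)=\P_{t,x}(X_s>a)$ is nondecreasing in $x$. It tends to $0$ and $1$ at $-\infty$ and $+\infty$, so it is the distribution function of a probability measure $\pi_a(dx)$.

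$1)$ For $a<a'$, let $k(r,x)=\P_{r,x}(a<X_s\le a')$. We claim that
\begin{equation}\label{overlap}
(\pi_a\wedge\pi_{a'})(\R)=1-\sup_xk(t,x).
\end{equation}
We first check that $k(t,\cdot)$ is unimodal, a case of the variation diminishing property of Karlin and McGregor (1959). Otherwise there are $x_1<x_2<x_3$ and $\lambda$ with $k(t,x_2)<\lambda<k(t,x_1)\wedge k(t,x_3)$. With positive probability, the bounded continuous martingale $k(r,X_r)$ stays strictly on its initial side of $\lambda$ up to time $s$. So there are continuous paths from $x_1$ and $x_3$ along which $k>\lambda$, and one from $x_2$ along which $k<\lambda$. The middle path cannot meet the other two. Yet they end in $(a,a']$ and it does not, which is impossible.

Being unimodal and null at infinity, $k(t,\cdot)=\Pi_a-\Pi_{a'}$ has total variation $2\sup k(t,\cdot)$. This is also $|\pi_a-\pi_{a'}|(\R)$, whence \eqref{overlap}.

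$2)$ Write $f'(a)da=\omega(a)\nu(da)$ and $d\tilde f=\tilde\omega\,|d\tilde f|$, with Borel unit vectors $\omega,\tilde\omega$. Since $\tilde f(x)=f(-\infty)+\int\Pi_a(x)\omega(a)\nu(da)$, we have
\[
\ell(\tilde f)=\iint\omega(a)\cdot\tilde\omega(x')\,\pi_a(dx')\nu(da).
\]
Setting $D(a)=\int|\omega(a)-\tilde\omega(x')|^2\pi_a(dx')$, we obtain $2\delta=\int Dd\nu\ge0$.

$3)$ Fix $x$, and let $I=[a_-,a_+]=\{a:\eta\le\Pi_a(x)\le1-\eta\}$, so that $\P_{t,x}(X_s\notin I)=2\eta$. Let $a<a'$ be in $I$. For $x'\ge x$ we have $k(t,x')\le1-\Pi_{a'}(x)\le1-\eta$, and for $x'\le x$ we have $k(t,x')\le\Pi_a(x)\le1-\eta$. By \eqref{overlap}, $\pi_a\wedge\pi_{a'}$ has mass at least $\eta$. Integrating against this measure gives
\[
\eta|\omega(a)-\omega(a')|^2\le2D(a)+2D(a'),\qquad a,a'\in I.
\]
Choose $a_0\in I$ with $\nu(I)D(a_0)\le2\delta$. Then $\int_I|\omega-\omega(a_0)|^2d\nu\le8\delta/\eta$, and the Cauchy--Schwarz inequality yields
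\[
\big|f(a)-f(a_-)-\nu([a_-,a])\,\omega(a_0)\big|\le\sqrt{8\delta\ell(f)/\eta},\qquad a\in I.
\]
Thus $f(I)$ lies within twice this distance of $S=[f(a_-),f(a_+)]$, and \eqref{flat} follows.
\end{proof}
\noindent
The second lemma provides barriers near segments, with uniform constants.
\begin{lemma}\label{lbar}
Let $\theta'>\Lambda(G)$. There are $r_0>0$ and $C_0\ge1$ such that, for every segment $S\subset K$, some $\psi\in C^2(\HH)$ satisfies $1\le\psi\le C_0$ and $\theta'D^2\psi\le\psi D^2G$ on $\{y\in K:\dist(y,S)\le r_0\}$.
\end{lemma}
\begin{proof}
Let $S=[y_0,y_1]$ with $y_0\ne y_1$. For small $\delta>0$, the form $\int_0^1(\theta'(\varphi')^2+(G_S''-\delta)\varphi^2)$ is positive definite on $H^1_0(0,1)$. By Jacobi's theorem, $\theta'f''=(G_S''-\delta)f$ has a solution which is positive on $[0,1]$. Extend it to a function in $C^2(\R)$. Write $y=y_0+\lambda(y_1-y_0)+y^\perp$ with $y^\perp$ orthogonal to $y_1-y_0$, and set $\psi(y)=f(\lambda)-L|y^\perp|^2$. At points of $S$, for $\xi=\xi_0(y_1-y_0)+\xi^\perp$,
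\[
(\psi D^2G-\theta'D^2\psi)(\xi,\xi)\ge\delta f\xi_0^2-C|\xi_0||\xi^\perp|+(2L\theta'-C)|\xi^\perp|^2.
\]
This is uniformly positive definite for large $L$. If $y_0=y_1$, the same holds with $\psi(y)=1-L|y-y_0|^2$. By continuity, a multiple of $\psi$ has the required properties on a neighborhood of $S$. It therefore serves, with a common radius, for all segments whose endpoints are close to $(y_0,y_1)$. We conclude by compactness of $K\times K$.
\end{proof}

\subsection{Bound on the equilibrium cost for variance penalties}\label{s23}
In setting (B), we divide $J$ by $\theta$ and multiply $\Psi$ by $\sqrt{2\gamma/\theta}$. We may thus assume that $\theta=1$ and $G(y)=-|y|^2/2$, and the condition $\theta>\Lambda(G)$ becomes $\diam K<\pi$. Here $F$ is a polynomial. The usual bootstrap in \eqref{mild} shows that the maximal solution has bounded derivatives of all orders on compact time intervals of $(t_*,T)$.

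Let $\phi=e^{-V}$, which is bounded above, and $\LL=\partial_t+\frac12\Delta$. Since $u^*=-\nabla V$, equations \eqref{Y} and \eqref{V} read
\begin{equation}\label{cone}
2\partial_t\phi+\Delta\phi=\phi|\nabla m|^2,\qquad2\phi^2\partial_tm+\operatorname{div}(\phi^2\nabla m)=0.
\end{equation}
In reversed time, this is the harmonic map heat flow for the cone metric $d\phi^2+\phi^2|dm|^2$. We have to show that it avoids the vertex $\phi=0$.

A \emph{rescaling} is a pair $(\lambda\phi,m)(t_0+r^2s,x_1+rx)$, $s\ge0$, with $\lambda,r>0$ and $t_*<t_0<T$. It solves \eqref{cone} in the variables $(s,x)$. Let $\mu$ be the standard Gaussian measure on $\R^d$. For a rescaling, still denoted by $(\phi,m)$, put
\[
\langle f\rangle_s=\int f(s,\sqrt s\,x)\mu(dx),\qquad I(s)=\langle\phi^2\rangle_s,\qquad\NN(s)=\frac{sI'(s)}{I(s)}.
\]
We also set $e=|\nabla\phi|^2+\phi^2|\nabla m|^2$ and $\RR=2s\partial_s+x\cdot\nabla$.
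\begin{prop}\label{pB}
Under Assumption~\ref{A} and (B), let $\theta>\Lambda(G)$. If the maximal solution is defined on $(t_*,T]$, then $V$ is bounded on $(t_*,T]\times\R^d$.
\end{prop}
\begin{proof}
We use Lemma~\ref{lmono} throughout. Call $\alpha>0$ a \emph{degree} if some sequence of rescalings, defined on time intervals which exhaust $[0,\infty)$, satisfies $I_j(s)\to s^\alpha$ for all $s>0$.

$1)$ \emph{Construction of degrees.} Suppose that a sequence of rescalings satisfies $I_j\to I_\infty$ on $(0,s_0]$, where $0<I_\infty<\infty$ and $I_\infty(0+)=0$. Then $\log I_\infty$ is a nondecreasing convex function of $\log s$. If $\alpha$ is its limiting slope at $-\infty$, then
\begin{equation}\label{deg}
\alpha=\lim_{s\to0}\frac{\log I_\infty(s)}{\log s},\qquad\lim_{r\to0}\frac{I_\infty(rs)}{I_\infty(r)}=s^\alpha.
\end{equation}
As $I_\infty$ is also convex in $s$, we have $I_\infty(s)\le Cs$, so $\alpha\ge1$. A diagonal argument shows that $\alpha$ is a degree.

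If $V$ is unbounded, then $\phi(t_j,x_j)\to0$ for some $x_j$ and $t_j\to t_*$. Consider the translates based at these points, with $s_0=(T-t_*)/2$. The functions $I_j$ are convex and uniformly bounded, $I_j(0)\to0$, and $\inf_jI_j(s)>0$ for each $s>0$. A subsequence is as above. It therefore suffices to prove that there is no degree.

$2)$ \emph{Limiting profile.} Let $\alpha$ be a degree. By convexity $\NN_j\to\alpha$, so $\int_1^2\NN_j'ds\to0$. After dilating time by factors in $[1,2]$ and normalizing, we may assume in addition that $I_j(1)=1$ and $\NN_j'(1)\to0$. By \eqref{freq}, and by the second identity of \eqref{ibp} with $f=m_j$,
\begin{equation}\label{small}
\big\langle(\RR\phi_j-\alpha\phi_j)^2\big\rangle_1\to0,\qquad\big\langle\phi_j^2|\nabla m_j|^2\big\rangle_1\to0.
\end{equation}
The function $f=\phi_j^2+e_j$ satisfies $\LL f\ge0$. Comparing the heat kernels from $(s,x)$ and from $(0,0)$ at time $3$ gives
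\begin{equation}\label{dom}
(\phi_j^2+e_j)(s,x)\le3^{d/2}\exp\Big(\frac{|x|^2}{2s}\Big)(I_j(3)+I_j'(3))\le C\exp\Big(\frac{|x|^2}{2s}\Big),\qquad1\le s\le2.
\end{equation}
Moreover $\phi_j(1,\cdot)$ is bounded in $H^1(\mu)$, which embeds compactly in $L^2(\mu)$. Along a subsequence, it converges locally uniformly and in $L^2(\mu)$ to a locally Lipschitz function $\Phi\in H^1(\mu)$ with $\int\Phi^2d\mu=1$.

Let $O=\{\Phi>0\}$. By \eqref{dom} and compactness of $K$, we may assume that $m_j(1,\cdot)\to M$ locally uniformly on $O$. By \eqref{small} and the first identity of \eqref{ibp}, $M$ is locally constant and
\begin{equation}\label{OU}
\Delta\Phi-x\cdot\nabla\Phi+\alpha\Phi=0\quad\mbox{in }O.
\end{equation}
Finally, \eqref{freq} bounds the $L^2(\mu)$ norm of $2s\partial_s[\phi_j(s,\sqrt s\,\cdot)/\sqrt{I_j(s)}]$ by $(s\NN_j')^{1/2}$. Hence
\begin{equation}\label{self}
\phi_j(s,\sqrt s\,\cdot)\to s^{\alpha/2}\Phi\quad\mbox{in }L^2(\mu),\qquad1\le s\le2.
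\end{equation}

$3)$ \emph{The set $O$ has at least three components.} Otherwise $M$ takes at most two values. Let $\bar y\in K$ be their midpoint, and $\psi(y)=\cos|y-\bar y|$. Then $\psi(M)>0$, since $\diam K<\pi$. At distance $r\le\pi$ from $\bar y$, the eigenvalues of $D^2\psi$ are $-\cos r$ and $-(\sin r)/r\le-\cos r$. So \eqref{cone} gives
\[
\LL(\phi_j\psi(m_j))=\frac{\phi_j}2\sum_i\big(D^2\psi+\psi\,\mathrm{Id}\big)(m_j)(\partial_im_j,\partial_im_j)\le0.
\]
It follows that $\langle\phi_j\psi(m_j)\rangle_1\le\phi_j(0,0)=I_j(0)^{1/2}$. The right-hand side tends to $0$, because $I_j(0)\le I_j(s)\to s^\alpha$ for every $s$. The left-hand side tends to $\int_O\Phi\psi(M)d\mu>0$, a contradiction.

$4)$ \emph{The number $1$ is not a degree.} Let $\alpha=1$, and let $\Phi_1,\Phi_2$ be the restrictions of $\Phi$ to two components of $O$, extended by zero. We test \eqref{OU} with $(\Phi_i-\eps)^+$ times a cutoff, and pass to the limit, to get $\int|\nabla\Phi_i|^2d\mu=\int\Phi_i^2d\mu$. Choose $\lambda>0$ such that $\Phi_1-\lambda\Phi_2$ has mean zero. This nonzero function achieves equality in the Gaussian Poincar\'e inequality, so it is linear. But it vanishes on a third component of $O$, which is impossible.

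$5)$ \emph{If a degree exists, then $1$ is a degree.} By Step~3, $O\ne\R^d$. Take an open ball $B\subset O$ with a point $x_1\in\partial B$ at which $\Phi(x_1)=0$. By \eqref{OU} and Hopf's barrier, $\Phi\ge\delta\dist(\cdot,B^c)$ for some $\delta>0$. Move the origin of the rescalings $(\phi_j,m_j)$ to $(1,x_1)$. By \eqref{dom} and \eqref{self}, the new functions $I_j$ converge on $(0,1/4]$ to
\[
I_\infty(s)=(1+s)^\alpha\int\Phi^2\Big(\frac{x_1+\sqrt s\,x}{\sqrt{1+s}}\Big)\mu(dx)>0.
\]
Dominated convergence gives $I_\infty(0+)=0$, and Fatou's lemma gives $\liminf_{s\to0}I_\infty(s)/s>0$. The degree \eqref{deg} produced by Step~1 is thus equal to $1$. In view of Step~4, there is no degree.
\end{proof}
\noindent
It remains to prove the identities used above. They are the forms taken here by the Bochner formula of Eells and Sampson (1964), the monotonicity formula of Struwe (1988) and the frequency formula of Poon (1996).
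\begin{lemma}\label{lmono}
Every rescaling satisfies $\LL\phi^2=e$ and $\LL e\ge0$, so that $I$ is nondecreasing and convex. For smooth $f$, respectively real and $\HH$-valued, with $f$ and $\nabla f$ of polynomial growth,
\begin{equation}\label{ibp}
s\big\langle\nabla\phi\cdot\nabla f+\phi|\nabla m|^2f\big\rangle_s=\langle f\RR\phi\rangle_s,\qquad s\big\langle\phi^2\nabla m\cdot\nabla f\big\rangle_s=\langle\phi^2f\cdot\RR m\rangle_s.
\end{equation}
Moreover $\log I$ is convex in $\log s$, and
\begin{equation}\label{freq}
s\NN'(s)I(s)=\big\langle(\RR\phi-\NN\phi)^2+\phi^2|\RR m|^2\big\rangle_s.
\end{equation}
\end{lemma}
\begin{proof}
The identity $\LL\phi^2=e$ follows from \eqref{cone}. With subscripts denoting space derivatives, differentiation of \eqref{cone} gives
\[
\LL e=\sum_{i,k}\Big((\phi_{ik}-\phi\,m_i\cdot m_k)^2+|\phi m_{ik}+\phi_im_k+\phi_km_i|^2+\phi^2\big(|m_i|^2|m_k|^2-(m_i\cdot m_k)^2\big)\Big)\ge0.
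\]
We have $\frac d{ds}\langle f\rangle_s=\langle\LL f\rangle_s=\langle\RR f\rangle_s/(2s)$. Hence $I''\ge0$ and $sI'=\langle se\rangle_s=\langle\phi\RR\phi\rangle_s$. Gaussian integration by parts in \eqref{cone} gives \eqref{ibp}. Next,
\[
\RR(se)=2s\big(\nabla\phi\cdot\nabla\RR\phi+\phi|\nabla m|^2\RR\phi+\phi^2\nabla m\cdot\nabla\RR m\big).
\]
Using \eqref{ibp} with $f=\RR\phi$ and $f=\RR m$, we find $s(sI')'=\langle(\RR\phi)^2+\phi^2|\RR m|^2\rangle_s$. Subtracting $\NN^2I$ yields \eqref{freq}.
\end{proof}

\subsection{Nonexistence below the threshold}\label{s24}
The obstruction already appears for payoffs with values in one segment. We exhibit it by combining the Cole--Hopf transform with Pr\"ufer's angle.
\begin{theorem}\label{sharp}
Let $K$ and $G$ be as in Assumption~\ref{A}, and let $0<\theta<\Lambda(G)$, $T>0$ and $d\ge1$. Take $b=0$, $\sigma=\mathrm{Id}$, $U=\R^d$, $h=\theta|u|^2/2$, $g=0$ and $x_0=0$. There is a smooth $K$-valued function $\Psi$ of the first coordinate, with compactly supported derivative in this coordinate, for which no equilibrium exists.
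\end{theorem}
\begin{proof}
Choose a segment $S=[y_0,y_1]$ on which the form $\int_0^1(\theta(\varphi')^2+G_S''\varphi^2)$ takes a negative value. Let $f$ be the complex solution of $\theta f''=G_S''f$ with $f(0)=1$ and $f'(0)=i$. Since $\operatorname{Im}(\bar ff')=1$, it does not vanish and its argument is strictly increasing. By Jacobi's theorem, $\operatorname{Im}f$ has a zero in $(0,1)$. So there is $\lambda_1<1$ at which the argument lies in $(\pi,2\pi)$. The closed sector
\[
\Sigma=\{rf(\lambda):r\ge0,\ 0\le\lambda\le\lambda_1\}
\]
then contains no combination of $f(0)$ and $f(\lambda_1)$ with two positive coefficients.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\delta]$ and to $\lambda_1$ on $[\delta,\infty)$. Put $\Psi(x)=y_0+\chi(x^1)(y_1-y_0)$ and
\[
z_0=\E\big[e^{-G(\Psi(W_T))/\theta}f(\chi(W^1_T))\big].
\]
As $\delta\to0$, $z_0$ tends to such a combination. Fix $\delta$ with $z_0\notin\Sigma$.

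Suppose that $u$ is an equilibrium. Write $m_t=y_0+\lambda_t(y_1-y_0)$, where $\lambda_t\in[0,\lambda_1]$, and let $\phi=e^{-V/\theta}$. Lemma~\ref{nec} gives $u=-\zeta/\theta$, so \eqref{Y} and \eqref{V} become
\[
d\lambda_t=Z^\lambda_t(dW_t-u_tdt),\qquad d\phi_t=\phi_t\Big(u_tdW_t-\frac1{2\theta}G_S''(\lambda_t)|Z^\lambda_t|^2dt\Big).
\]
By It\^o's formula, $\phi_tf(\lambda_t)$ is a local martingale under $\P$. It is bounded because $V$ is bounded below. Its initial value is therefore $z_0$, although it belongs to $\Sigma$. This is a contradiction.
\end{proof}

\section{Approximation and examples}
\subsection{Uniqueness and convergence of $n$-person games}\label{s31}
Let $\Delta_n=T/n$ and $t_k=k\Delta_n$, and write $\lfloor t\rfloor=t_k$ for $t_k\le t<t_{k+1}$. A control $u^n\in\U$ solves the $n$-person game if
\begin{equation}\label{game}
J(t_k,u^n)\le J(t_k,v\otimes_{t_k,\Delta_n}u^n)\quad\mbox{a.s.},\qquad v\in\U,\quad k=0,\ldots,n-1.
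\end{equation}
We denote by $(Y,Z)$ the processes of $u^*$ and by $(Y',Z')$ those of another control $u'$. With the BMO norm defined in the appendix, their distance on $[r,r']$ is
\[
\DD(r,r')=\Big\|\sup_{[r,r']}|Y'-Y|\Big\|_\infty+\|Z'-Z\|_{\P,[r,r']}.
\]
\begin{theorem}\label{conv}
Under the assumptions of Theorem~\ref{main}, $u^*$ is the only equilibrium with bounded cost. The game \eqref{game} has a solution for every $n$, and for large $n$ all of its solutions satisfy
\[
\sup_{t\in[0,T]}\|J(t,u^n)-J(t,u^*)\|_\infty+\Big(\E\int_0^T|u^n_t-u^*_t|^2dt\Big)^{1/2}\le Cn^{-1/2}.
\]
\end{theorem}
\begin{proof}
Let $u'$ be an equilibrium with bounded cost. By Lemma~\ref{nec}, Lemma~\ref{lstab} applies with $\Delta=0$. If $Y'_{r'}=Y_{r'}$ and $r'-r$ is smaller than a fixed number, part a) gives $\DD(r,r')\le\rho$, and part b) then gives $\DD(r,r')=0$. Finitely many steps from $T$ prove that $u'=u^*$.

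Solutions of \eqref{game} exist by Lemma~\ref{lgame}. Let $u'$ be one of them, and $\Delta=\Delta_n\le\rho$. Split $[0,T]$ into at most $2T/\rho+1$ blocks of grid intervals, each of length at most $\rho$. Consider a block with right end $r'$, and suppose that $\DD_0=\|Y'_{r'}-Y_{r'}\|_\infty=O(\sqrt\Delta)$. We show by backward induction that, for large $n$ and all $t_k$ in the block,
\begin{equation}\label{ind}
\DD(t_k,r')\le C_2(\DD_0+\sqrt\Delta).
\end{equation}
If \eqref{ind} holds at $t_{k+1}$, Lemma~\ref{lgame} bounds $c'$ on $[t_k,t_{k+1}]$ independently of $n$ and $k$. Part a) of Lemma~\ref{lstab} then gives $\DD(t_k,t_{k+1})=O(\sqrt\Delta)$. Hence $\DD(t_k,r')\le\rho$ for large $n$, and part b) gives \eqref{ind} at $t_k$.

Going through the blocks, we get $\DD(0,T)=O(\sqrt\Delta)$. The result follows, since $|u'_t-u^*_t|\le C(|Z'_t-Z_t|+|m'_{\lfloor t\rfloor}-m_t|)$ and $\E|m_t-m_{\lfloor t\rfloor}|^2\le C\Delta$.
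\end{proof}
\noindent
The first of the two lemmas used in this proof requires no condition on $\Lambda(G)$.
\begin{lemma}\label{lgame}
Under Assumption~\ref{A}, the game \eqref{game} has a solution. Every solution $u'$ satisfies $u'_t=\hat u(Z'^c_t+DG(m'_{\lfloor t\rfloor})Z'^m_t)$, and $c'_t\le\|c'_{t_{k+1}}\|_\infty+C$ on $[t_k,t_{k+1}]$.
\end{lemma}
\begin{proof}
By backward induction, suppose that the control is fixed after $t_{k+1}$ and that $Y'_{t_{k+1}}$ is bounded. Player $k$ minimizes $\mathsf c(v)+G(\mathsf m(v))$, where
\[
\mathsf c(v)=\E^v_{t_k}\Big[\int_{t_k}^{t_{k+1}}h(v)ds+c'_{t_{k+1}}\Big],\qquad\mathsf m(v)=\E^v_{t_k}[m'_{t_{k+1}}].
\]
Controls can be pasted on $\mathcal F_{t_k}$-measurable sets, so the essential infimum is the decreasing limit of the finite costs of a sequence $v^i$. Let $\bar m$ be an $\mathcal F_{t_k}$-measurable limit point of $\mathsf m(v^i)$ in $K$. Along the corresponding random subsequence $\mathsf c(v^i)\to\bar c$, and the infimum equals $\bar c+G(\bar m)$.

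A mixture of the densities of $v^i$ and $v$ on $[t_k,t_{k+1}]$ is the density of a pointwise convex combination of $v^i$ and $v$. By convexity of $h$, its running cost is at most the mixture of the running costs. Therefore
\[
\bar c+G(\bar m)\le(1-\lambda)\bar c+\lambda\mathsf c(v)+G((1-\lambda)\bar m+\lambda\mathsf m(v)),\qquad0<\lambda<1.
\]
Letting $\lambda\to0$, with $p=DG(\bar m)$, we get
\begin{equation}\label{lin}
\bar c+p\cdot\bar m\le\mathsf c(v)+p\cdot\mathsf m(v).
\end{equation}
By Kobylanski (2000), the scalar quadratic BSDE $dy=-H(z)dt+zdW$ with the bounded terminal value $c'_{t_{k+1}}+p\cdot m'_{t_{k+1}}$ has a bounded solution. Its integrand $z$ is BMO, so $\bar u=\hat u(z)$ is a control. By \eqref{gap} and localization,
\[
\mathsf c(v)+p\cdot\mathsf m(v)\ge y_{t_k}+\frac\theta2\E^v_{t_k}\int_{t_k}^{t_{k+1}}|v-\bar u|^2ds,
\]
with equality for $v=\bar u$. The last term is $\theta$ times the conditional relative entropy of $\P^v$ with respect to $\P^{\bar u}$. By \eqref{lin} applied to $\bar u$, it tends to $0$ along the subsequence of $v^i$. Pinsker's inequality gives $\bar m=\mathsf m(\bar u)$, and then $\bar c=\mathsf c(\bar u)$. Thus $\bar u$ is optimal.

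Taking a constant sequence $v^i$ shows that every optimal control has this form. Then $y=c'+p\cdot m'$ on $[t_k,t_{k+1}]$, which identifies $z$. The bound on $c'$ follows from $H\le C_h$.
\end{proof}
\noindent
The second lemma is a stability estimate, based on smallness in BMO as in Tevzadze (2008).
\begin{lemma}\label{lstab}
Under the assumptions of Theorem~\ref{main}, suppose that $u'_t=\hat u(Z'^c_t+DG(m'_{\iota(t)})Z'^m_t)$ on $[r,r']$. Here either $\iota(t)=t$ and $\Delta=0$, or $\iota(t)=\lfloor t\rfloor$, $\Delta=\Delta_n$ and $r,r'$ are grid points. Let $\DD=\DD(r,r')$ and $\DD_0=\|Y'_{r'}-Y_{r'}\|_\infty$.
\begin{enumerate}[a)]
\item If $c'\le B$ on $[r,r']$, then $\DD\le C_B(\DD_0+\sqrt{r'-r})$.
\item There are $\rho>0$ and $C_2\ge1$, independent of $u'$ and $n$, such that $r'-r\le\rho$ and $\DD\le\rho$ imply $\DD\le C_2(\DD_0+\sqrt\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
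a) Apply Lemma~\ref{lbmo} to $u'$, and let $\beta$ be the process given there. Under $\P^{u'}$, the drift of $m'-m$ is $O(1+|u'|)$. By \eqref{elem} and the Cauchy--Schwarz inequality, the $m$-part of $\DD$ satisfies the stated bound. So does $\|Z'^m\|$, and so does its square, since $\|Z'^m\|\le C_B$. Under $\P^\beta$, the drift of $c'-c$ is $O(1+|\beta|+|Z'^m|^2)$, and we apply \eqref{elem} again.

b) As $Z$ and $K$ are bounded, \eqref{F2} bounds the drift of $Y'-Y$ under $\P$ by
\[
C\big(|Z'_t-Z_t|+|Z'_t-Z_t|^2+\DD+|m_t-m_{\iota(t)}|\big).
\]
For a stopping time $\tau$, we have $\E_\tau|m_t-m_{\iota(t)}|\le C\sqrt\Delta$ when $\iota(t)\ge\tau$, and the other times $t\ge\tau$ form a set of length at most $\Delta$. So \eqref{elem} gives $\DD\le C(\DD_0+\sqrt\rho\,\DD+\DD^2+\sqrt\Delta)$, and we take $\rho$ small.
\end{proof}

\subsection{Examples}\label{s32}
\subsubsection{Entropy cost}
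Suppose that $\Psi_i(x)$ is the probability of the $i$th of $N\ge2$ outcomes when $X_T=x$, and that the controller dislikes uncertainty about the outcome:
\[
G(y)=-\gamma\sum_{i=1}^Ny_i\log y_i,\qquad\gamma>0.
\]
By the next result, Theorem~\ref{main} applies in setting (A) whenever $\theta>\gamma/2$, although no global barrier exists for large $N$.
\begin{prop}\label{entropy}
Let $K$ be a compact convex subset of the open probability simplex. Then $\Lambda(G)\le\gamma/2$. If $K$ contains all probability vectors with entries at least $1/(2N)$, and a $C^2$ function $\psi$ satisfies \eqref{barrier} in the directions tangent to $K$, then $\theta\ge\gamma(\frac14\log_2N-1)$.
\end{prop}
\begin{proof}
Let $S=[a,a']$ and $y=(1-\lambda)a+\lambda a'$. The numbers $\xi_i=(a_i'-a_i)/y_i$ lie in $[-1/(1-\lambda),1/\lambda]$ and have mean zero under $y$. Hence $-G_S''(\lambda)=\gamma\sum y_i\xi_i^2\le\gamma/(\lambda(1-\lambda))$. The positive function $\lambda(1-\lambda)$ solves $-f''=2f/(\lambda(1-\lambda))$, so $2\int\varphi^2/(\lambda(1-\lambda))\le\int(\varphi')^2$ on $H^1_0(0,1)$. This proves the first claim.

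Let $\bar y$ be the uniform vector, $\mathbf e_i$ the vertices of the simplex, and $a^i=\frac34\bar y+\frac14\mathbf e_i$. By \eqref{barrier}, both $\psi$ and $\theta\log\psi-G$ are concave on $K$. Since $a^i$ is the midpoint of $\bar y$ and $(\bar y+\mathbf e_i)/2\in K$, we have $\psi(a^i)\ge\psi(\bar y)/2$. Since $\bar y$ is the average of the $a^i$, it follows that $G(\bar y)-G(a^1)\le\theta\log2$. Finally, $G(\bar y)=\gamma\log N$ and $G(a^1)\le\gamma(\frac34\log N+\log2)$.
\end{proof}

\subsubsection{Nonseparable terminal cost}
Nguwi and Privault (2021) consider terminal costs $\E_t[\varphi(X_T,\E_t[\chi(X_T)])]$ for a scalar state. These depend on infinitely many moments in general. If $|\chi|\le1$, they are of the form \eqref{cost} with
\[
\HH=\R\times H^3(-2,2),\qquad\Psi(x)=(\chi(x),\varphi(x,\cdot)),\qquad G(y,f)=f(y).
\]
The function $G$ is $C^2$ for $|y|<2$ by the Sobolev embedding. If $\Psi$ is Lipschitz with finite length, the closed convex hull $K$ of its range is compact, and we are in setting (A).

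\subsubsection{Large compact control sets}
Take the data of Theorem~\ref{sharp} with $d=1$, but restrict the controls to $[-R,R]$. Then $h$ is bounded, hence so is $c$, and the proof of Theorem~\ref{main} yields an equilibrium with cost function $V^R$. We claim that
\[
\sup_{t,x}V^R(t,x)\longrightarrow\infty\quad\mbox{as }R\to\infty,
\]
although the control $0$ never costs more than $\max_KG$. Indeed, the constants of Lemma~\ref{lgrad} do not depend on $R$. If $V^R$ were bounded along a sequence $R\to\infty$, the gradients would be bounded too, and the constraint would be inactive for large $R$. This would give a solution of \eqref{mild} on $[0,T]$ for $U=\R$, and so an equilibrium, contrary to Theorem~\ref{sharp}.

\appendix
\section{Appendix}
For a measure $\mathbb Q$ and an interval $[r,r']$, let
\[
\|Z\|^2_{\mathbb Q,[r,r']}=\sup_\tau\Big\|\E^{\mathbb Q}_\tau\int_\tau^{r'}|Z|^2dt\Big\|_\infty,
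\]
where $\tau$ ranges over the stopping times in $[r,r']$. We omit the interval when it is clear. We use the following facts, see Theorems 2.3 and 3.6 in Kazamaki (1994) and the appendix of Hu and Tang (2016). If $\|\beta\|_\P<\infty$, the stochastic exponential of $\int\beta\,dW$ is a martingale. If $\|\beta\|_\P\le B$ or $\|\beta\|_{\P^\beta}\le B$, the norms $\|\cdot\|_\P$ and $\|\cdot\|_{\P^\beta}$ are equivalent, with constants depending only on $B$.

If a bounded It\^o process $Y$ has drift $a$ and integrand $Z$ under $\mathbb Q$, then conditioning and It\^o's formula for $|Y|^2$ give
\begin{equation}\label{elem}
\Big\|\sup_{[r,r']}|Y|\Big\|_\infty+\|Z\|_{\mathbb Q}\le C\Big(\|Y_{r'}\|_\infty+\sup_\tau\Big\|\E^{\mathbb Q}_\tau\int_\tau^{r'}|a|dt\Big\|_\infty\Big).
\end{equation}
Assumption~\ref{A} is in force below. The last two lemmas follow the scheme of Bensoussan and Frehse (2002), Xing and \v Zitkovi\'c (2018) and Jackson (2021), with a change of measure as in Jackson (2023). We give proofs because $\HH$ may have infinite dimension.
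\begin{lemma}\label{lbmo}
Let $u$ have finite cost, with $c\le B$ on $[r,r']$, and let $\beta=\int_0^1\hat u(\lambda Z^c)d\lambda$ on this interval. Then the norms of $u$, $Z$ and $\beta$ on $[r,r']$ under $\P$, $\P^u$ and $\P^\beta$ are at most $C_B$. If $u=\hat u(Z^c+DG(y)Z^m)$ for a $K$-valued process $y$, the drift of $c$ under $\P^\beta$ is $O(1+|Z^m|^2)$.
\end{lemma}
\begin{proof}
We have $\E^u_\tau\int_\tau^{r'}h(u)dt=c_\tau-\E^u_\tau[c_{r'}]\le C_B$. By \eqref{hb} and \eqref{elem}, this bounds $\|u\|_{\P^u}$ and $\|Z\|_{\P^u}$. The other bounds follow from the equivalence of norms and from $|\beta|\le C(1+|Z|)$. The last claim follows from \eqref{F1} and $H(Z^c)=H(0)+\beta\cdot Z^c$.
\end{proof}
\begin{lemma}\label{lhol}
Let $\beta$ be a bounded Borel feedback on $[t_0,T]$ with $\|\beta\|_\P\le B$ from every starting point. Let $f$ be Hilbert-valued, with $|f|\le B$, $[f(T,\cdot)]_1\le B$ and $\sup_t[f(t,\cdot)]_1<\infty$. Suppose that, for some $a\in(0,1]$,
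\[
|f(t,x)-\E^\beta_{t,x}f(s,X_s)|\le B(s-t)^{a/2},\qquad t_0\le t\le s\le T.
\]
Then $\sup_t[f(t,\cdot)]_\alpha\le C$, where $\alpha\in(0,a]$ and $C$ only depend on $B,a,T,b,\sigma$.
\end{lemma}
\begin{proof}
We have $\E^\beta_{t,x}|X_s-x|^2\le C(s-t)$. It suffices to consider $r=|x-x'|\le1$. By \eqref{grad}, there is $L$ such that, for $s=t+Lr^2$, the laws of $X_s$ under $\P_{t,x}$ and $\P_{t,x'}$ differ by at most $1/2$ on every Borel set. If $s\ge T$, comparison with $f(T,\cdot)$ gives $|f(t,x)-f(t,x')|\le Cr^a$.

Suppose that $s<T$. For any Borel set $E$, one of $\P_{t,x}(X_s\in E)$ and $\P_{t,x'}(X_s\notin E)$ is at least $1/4$. The relative entropy of $\P$ with respect to $\P^\beta$ is at most $B^2/2$, so the same event has $\P^\beta$-probability at least some $\delta(B)>0$. Hence the two laws under $\P^\beta$ admit a coupling $(\xi,\xi')$ with $\xi\ne\xi'$ on an event of probability at most $1-\delta$. Also $\E|\xi-\xi'|\le C'r$. With $S_\alpha=\sup_t[f(t,\cdot)]_\alpha<\infty$, H\"older's inequality gives
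\[
|f(t,x)-f(t,x')|\le S_\alpha(1-\delta)^{1-\alpha}(C'r)^\alpha+Cr^a.
\]
For small $\alpha$ we have $(1-\delta)^{1-\alpha}(C')^\alpha<1$, and this bounds $S_\alpha$.
\end{proof}
\begin{lemma}\label{lgrad}
Let $w=(c,m)$ be a bounded solution of \eqref{mild} on $[t_0,T]$ with bounded gradient. If $c\le B$, then $|\nabla w|\le C_B$, where $C_B$ does not depend on $t_0$.
\end{lemma}
\begin{proof}
Lemma~\ref{lbmo} applies from every starting point. Lemma~\ref{lhol}, with the feedback $u^*$, bounds $[m(t,\cdot)]_{\alpha_1}$ for some $\alpha_1\le1/2$. Hence
\[
\E^{u^*}_{t,x}\int_t^s|Z^m|^2dr\le\E^{u^*}_{t,x}|m(s,X_s)-m(s,x)|^2\le C(s-t)^{\alpha_1}.
\]
By the strong Markov property and the equivalence of norms, the same bound holds under the measure $\P^\beta$ of Lemma~\ref{lbmo}. So Lemma~\ref{lhol} also applies to $c$, and $[w(t,\cdot)]_\alpha\le C$ for some $\alpha>0$.

Let $L=1+\sup|\nabla w|$ and $0<\rho\le1$. We write \eqref{mild} between $t$ and $(t+\rho^2)\wedge T$, and use \eqref{F1} and \eqref{grad}, to obtain $L\le C\rho^{\alpha-1}+C\rho L^2$ with $C\ge1$. The choice $\rho=1/(2CL)$ gives $L\le C'L^{1-\alpha}$, which bounds $L$.
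\end{proof}

\footnotesize
\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item S. Basak and G. Chabakauri (2010). Dynamic mean-variance asset allocation. \emph{Rev. Financ. Stud.} 23.
\item A. Bensoussan and J. Frehse (2002). Smooth solutions of systems of quasilinear parabolic equations. \emph{ESAIM Control Optim. Calc. Var.} 8.
\item T. Bj\"ork, M. Khapko and A. Murgoci (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21.
\item L. Caffarelli and F. Lin (2009). Nonlocal heat flows preserving the $L^2$ energy. \emph{Discrete Contin. Dyn. Syst.} 23.
\item R. W. R. Darling (1995). Constructing gamma-martingales with prescribed limit, using backwards SDE. \emph{Ann. Probab.} 23.
\item S. Desmettre (2026). Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions. arXiv:2610.18376.
\item J. Eells and J. H. Sampson (1964). Harmonic mappings of Riemannian manifolds. \emph{Amer. J. Math.} 86.
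\item I. Ekeland and A. Lazrak (2006). Being serious about non-commitment: subgame perfect equilibrium in continuous time. Preprint.
\item K. D. Elworthy and X.-M. Li (1994). Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125.
\item M. Gromov and R. Schoen (1992). Harmonic maps into singular spaces and $p$-adic superrigidity for lattices in groups of rank one. \emph{Publ. Math. IH\'ES} 76.
\item C. Hern\'andez and D. Possama\"i (2023). Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents. \emph{Ann. Appl. Probab.} 33.
\item Y. Hu, H. Jin and X. Y. Zhou (2012). Time-inconsistent stochastic linear-quadratic control. \emph{SIAM J. Control Optim.} 50.
\item Y. Hu and S. Tang (2016). Multi-dimensional backward stochastic differential equations of diagonally quadratic generators. \emph{Stochastic Process. Appl.} 126.
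\item J. Jackson (2021). Global existence for quadratic FBSDE systems and application to stochastic differential games. arXiv:2110.01588.
\item J. Jackson (2023). On quasilinear parabolic systems and FBSDEs of quadratic growth. Preprint version; published in \emph{Ann. Appl. Probab.}
\item S. Karlin and J. McGregor (1959). Coincidence probabilities. \emph{Pacific J. Math.} 9.
\item N. Kazamaki (1994). \emph{Continuous Exponential Martingales and BMO}. Springer.
\item W. S. Kendall (1990). Probability, convexity, and harmonic maps with small image I. \emph{Proc. London Math. Soc.} 61.
\item M. Kobylanski (2000). Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.} 28.
\item Q. L\"u, B. Ma and H. Wang (2026). Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784.
\item J. Y. Nguwi and N. Privault (2021). A constructive approach to existence of equilibria in time-inconsistent stochastic control problems. arXiv:2104.14334.
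\item C.-C. Poon (1996). Unique continuation for parabolic equations. \emph{Comm. Partial Differential Equations} 21.
\item D. Possama\"i and C. Rossato (2025). Variance strikes back: sub-game-perfect Nash equilibria in time-inconsistent $N$-player games, and their mean-field sequel. arXiv:2512.08745.
\item D. W. Stroock and S. R. S. Varadhan (1979). \emph{Multidimensional Diffusion Processes}. Springer.
\item R. H. Strotz (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23.
\item M. Struwe (1988). On the evolution of harmonic maps in higher dimensions. \emph{J. Differential Geom.} 28.
\item R. Tevzadze (2008). Solvability of backward stochastic differential equations with quadratic growth. \emph{Stochastic Process. Appl.} 118.
\item Z. Wang, X. Yu, J. Zhang and Z. Zhou (2026). Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321.
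\item H. Xing and G. \v Zitkovi\'c (2018). A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.} 46.
\item J. Yong (2012). Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Math. Control Relat. Fields} 2.
\end{list}
\end{document}
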